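# THE VARIANCE-HALVING PICARD METHOD: ORDER-OPTIMAL ACCELERATION FOR BREGMAN-NONEXPANSIVE OPERATORS ON SETS OF FINITE BREGMAN DIAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonexpansive operator on a bounded convex subset of a Hilbert space, Halpern's iteration makes the squared fixed-point residual of order $1/N^2$ in $N$ evaluations. We show that this order is attainable for every Bregman distance $D_h$. If $T$ is a self-map of a convex set of Bregman diameter $\Delta<\infty$ and $D_h(Tx,Ty)\le D_h(x,y)$, an explicit method finds a point with $D_h(x,Tx)=O(\Delta/N^2)$. The constant is absolute, and the kernel $h$ need only be convex and differentiable. A randomized version has the same guarantee in expectation without any access to $h$. If the initial Bregman distance to a fixed point is at most $R\le\Delta$, the bound improves to $O(R\Lambda/N^2)$ for $N\ge820\Lambda$, where $\Lambda=\ln(e\Delta/R)$. In this range we prove a matching lower bound, logarithm included, for deterministic methods with black-box access to $T$ and $h$. Halpern's iteration with its standard weights can be as slow as $1/N$ on the same class. We also answer a question of El Amri and Moudafi by extending the finite convergence of the Bregman Ball-Picard Method to all Bregman-nonexpansive operators that have a fixed point.

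**Keywords.** Bregman distance, Bregman-nonexpansive operator, acceleration, oracle complexity, ergodic mean, Ball-Picard method, fixed point.

2020 Mathematics Subject Classification: 47H09, 47J26, 65K10, 90C60.

## 1. Introduction

Moudafi [14] carried the Ball-Proximal Point Method of Gruntkowska, Li, Rane and Richtárik [8] over to nonexpansive operators on a Hilbert space. El Amri and Moudafi [7] then replaced the norm by a Bregman distance $D_h$ and proved convergence for Bregman resolvents. They left open the class of *Bregman-nonexpansive* operators, defined by

$$D_h(Tx,Ty)\le D_h(x,y)\qquad\text{for all }x,y,\tag{1.1}$$

and pointed to the lack of a Cauchy–Schwarz inequality as the obstacle. Behind their question lies a broader one: is a fixed point harder to compute under (1.1) than under Euclidean nonexpansiveness?

For norms the complexity is well understood. Halpern's iteration [9] gives $\|x_N-Tx_N\|^2=O(1/N^2)$ (Sabach–Shtern [18], Lieder [13]), and it is optimal in Hilbert spaces (Park–Ryu [16]). Recent sharp results in normed spaces can be found in [5]. These analyses use the fact that averaging with an anchor shrinks distances, which fails for a general Bregman distance.

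Bregman fixed-point methods are usually analyzed through Fejér monotonicity [4, 7, 17], which leads to bounds of order $1/N$. For minimization under relative smoothness, Dragomir, Taylor, d'Aspremont and Bolte [6] proved that the order $1/N$ cannot be improved for general kernels. Faster rates for that problem rely on extra structure, such as the triangle scaling property of Hanzely, Richtárik and Xiao [10]. To our knowledge, no rate better than $1/N$ was known under (1.1) for a general kernel.

We prove three results.

First, on invariant sets of finite Bregman diameter, acceleration is possible for every convex differentiable kernel (Theorem 3.3 and Corollary 3.4). The method has no anchor. It runs Picard steps, either averages a piece of the orbit or does not, and restarts. Its analysis rests on one inequality (Proposition 3.1): one of the two choices halves the Bregman variance of an orbit window. Since a random walk spreads like the square root of time, $K$ halvings cost only $O(2^{K/2})$ evaluations.

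Second, we determine the worst-case residual of deterministic black-box methods up to an absolute constant. For initial distance $R$ and diameter $\Delta$, it has order

$$\frac{R\,\ln(e\Delta/R)}{N^2}\qquad\text{when }N\ge 820\ln(e\Delta/R)$$

(Theorem 4.1). Without a bound on $\Delta$, no such method guarantees an order better than $R/N$.

Third, the Ball-Picard theorem of [7] holds under (1.1) (Section 7). This part is short, because it needs (1.1) only when one of the two points is fixed. Acceleration is impossible under that weaker hypothesis (Remark 4.2).

Several ingredients are classical. Averaging a Picard orbit goes back to Baillon [1]. The variance we use is the Bregman information of Banerjee, Merugu, Dhillon and Ghosh [2]. Comparing it along convolution powers is in the spirit of entropy-increment arguments for random walks [12], and the lower bound uses the resisting-oracle technique of Nemirovski and Yudin [15].

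## 2. Preliminaries

Let $H$ be a real Hilbert space. Let $h:H\to\mathbb R\cup\{+\infty\}$ be convex and Gâteaux differentiable on $\operatorname{int}\operatorname{dom}h$, and let $C\subseteq\operatorname{int}\operatorname{dom}h$ be nonempty and convex. We write

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge0 .$$

All measures on $C$ below are finitely supported. The Dirac mass at $x$ is $\delta_x$, and $T_\#\mu$ is the image of $\mu$ under $T$. As $D_h$ is not symmetric, we treat its two orientations together.

**Definition 2.1.** The *oriented distance* $d$ and the *mean* $b(\mu)\in C$ of a probability measure $\mu$ on $C$ are given by one of the following choices.

- *Primal orientation:* $d(x,z)=D_h(x,z)$ and $b(\mu)=\mathbb E_{x\sim\mu}\,x$.
- *Mirror orientation:* $d(x,z)=D_h(z,x)$, and $b(\mu)$ is a selected minimizer over $C$ of $z\mapsto\mathbb E_{x\sim\mu}D_h(z,x)$.

The *variance* of $\mu$ is $V(\mu)=\mathbb E_{x\sim\mu}\,d(x,b(\mu))$.

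In both orientations,

$$\mathbb E_{x\sim\mu}\,d(x,z)\ \ge\ V(\mu)+d(b(\mu),z)\qquad\text{for all }z\in C.\tag{2.1}$$

In the primal case, expanding the definitions gives equality. In the mirror case, $f(z)=\mathbb E_{x\sim\mu}D_h(z,x)$ differs from $h$ by an affine function. With $b=b(\mu)$, we therefore have

$$f(z)=f(b)+\langle\nabla f(b),z-b\rangle+D_h(z,b),$$

and the middle term is nonnegative by optimality of $b$. It follows from (2.1) that

$$V(\mu)=\min_{z\in C}\ \mathbb E_{x\sim\mu}\,d(x,z).\tag{2.2}$$

### 2.1. Standing assumptions

- **(H0)** $h$ and $C$ are as above, and $T:C\to C$ satisfies (1.1) on $C$.
- **(H1)** An orientation is fixed and its means exist. This is automatic in the primal orientation.
- **(H2)** The starting point $x_0$ lies in a set $C_0\subseteq C$ that is stable under $T$ and under taking means, and $d\le\Delta<\infty$ on $C_0\times C_0$.

The method does not need to know $C_0$. If $C$ has finite Bregman diameter, take $C_0=C$. If $x^*\in\operatorname{Fix}T$, the ball

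$$C_0=\{x\in C:\ d(x,x^*)\le d(x_0,x^*)\}\tag{2.3}$$

is stable by (1.1) and (2.1), so it suffices that this ball have finite diameter.

**Lemma 2.2.** *Under (H0)+(H1), let $\mu,\mu'$ be probability measures on $C$.*

(i) *$V(T_\#\mu)\le V(\mu)$.*

(ii) *If $a\in[0,1]$ and $\nu$ is a nonnegative measure on $C$ of mass $1-a$, then*

$$V(\nu+a\mu)\ge V(\nu+a\delta_{b(\mu)})+aV(\mu).$$

(iii) *Assume also (H2). If $\mu,\mu'$ are the laws of two random points of $C_0$ that differ with probability at most $\eta$, then $V(\mu)\le V(\mu')+\eta\Delta$.*

*Proof.* (i) By (2.2) and (1.1), $V(T_\#\mu)\le\mathbb E_{x\sim\mu}\,d(Tx,Tb(\mu))\le V(\mu)$.

(ii) Multiply (2.1) by $a$, add the integral of $d(\cdot,z)$ with respect to $\nu$, and minimize both sides over $z$.

(iii) Use $z=b(\mu')\in C_0$ in (2.2), together with $0\le d(\cdot,z)\le\Delta$ on $C_0$. □

## 3. The Variance-Halving Picard Method

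A *window* is a probability vector $v=(v_0,\dots,v_m)$. For $x\in C$, put

$$\mu_x^v=\sum_{i=0}^m v_i\,\delta_{T^ix},\qquad M_v(x)=b(\mu_x^v),\qquad V_v(x)=V(\mu_x^v).$$

The convolution $v*v$ is a window on $\{0,\dots,2m\}$.

Let $S_n$ be the number of tails before the $n$-th head in a sequence of fair coin tosses. Thus $S_0=0$, and $\mathbb P(S_n=j)=\binom{n+j-1}{j}2^{-n-j}$ for $n\ge1$. These variables serve only to define deterministic weights.

Fix integers $K\ge0$ and $L\ge1$. For $0\le k\le K$, set

$$n_k=2^kL,\qquad r_k=L\big\lceil 6(K-k+1)2^{k/2}\big\rceil .$$

Let $v^k$ be the law of $n_k+r_k-S_{n_k}$ clipped to the interval $[0,2r_k]$. For $0\le n\le L$, let $w^n$ be the law of $\max\{0,L+r_0-S_n\}$. Since $L\le r_0$, the laws $w^L$ and $v^0$ coincide.

The *Variance-Halving Picard Method* starts from $p_K=x_0$. For $k=K-1,\dots,0$, it sets $v=v^k$, $y=T^{2r_k}p_{k+1}$ and

$$p_k=\begin{cases}y,&\text{if }V_v(y)\le\tfrac12V_{v*v}(p_{k+1}),\\[2pt] M_v(y),&\text{otherwise.}\end{cases}\tag{3.1}$$

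It then forms

$$z_n=M_{w^n}(p_0),\qquad n=1,\dots,L,\tag{3.2}$$

and returns a point $\hat x$ among them with the smallest residual $d(z_n,Tz_n)$.

In the *randomized version*, a fair coin makes each choice in (3.1), and $\hat x$ is drawn uniformly from (3.2). In the primal orientation this version uses only $T$ and convex combinations, so it does not depend on $h$.

The next inequality explains step (3.1).

**Proposition 3.1** (halving inequality). *Under (H0)+(H1), let $v=(v_0,\dots,v_m)$ be a window and $x\in C$. Put $y=T^mx$ and $u=M_v(y)$. Then*

$$V_v(y)+V_v(u)\le V_{v*v}(x).\tag{3.3}$$

*Proof.* We move the orbit of $u$ backwards one step at a time. Whenever an atom reaches $u$, we replace it by the measure whose mean is $u$. That measure lies on the orbit of $T^mx$, so it can be moved backwards $m$ more times.

Formally, for $0\le j\le m$ define the probability measures

$$\begin{aligned}
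\nu_j'&=\sum_{i<j}v_i\,\mu^v_{T^{m+i-j}x}+v_j\,\delta_u+\sum_{i>j}v_i\,\delta_{T^{i-j}u},\\
\nu_j&=\sum_{i<j}v_i\,\mu^v_{T^{m+i-j}x}+v_j\,\mu_y^v+\sum_{i>j}v_i\,\delta_{T^{i-j}u}.
\end{aligned}$$

All exponents are nonnegative. Since $u=b(\mu_y^v)$, Lemma 2.2(ii) gives

$$V(\nu_j)\ge V(\nu_j')+v_jV_v(y).$$

For $j<m$, a termwise comparison shows that $T_\#\nu_{j+1}'=\nu_j$. Hence $V(\nu_{j+1}')\ge V(\nu_j)$ by Lemma 2.2(i). Chaining these inequalities and using $\sum_jv_j=1$, we obtain

$$V(\nu_m)\ge V(\nu_0')+V_v(y).$$

Finally, $\nu_0'=\mu_u^v$ and $\nu_m=\sum_iv_i\mu^v_{T^ix}=\mu_x^{v*v}$. □

There is no triangle inequality with which to turn a small variance into a small residual. Step (3.2) performs this conversion.

**Lemma 3.2.** *Under (H0)–(H2), let $p\in C_0$ and $z_n=M_{w^n}(p)$. Then*

$$\frac1L\sum_{n=1}^Ld(z_n,Tz_n)\le\frac{V_{v^0}(p)}{L}+\Delta\,\mathbb P(S_L\ge L+r_0).$$

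*Proof.* Write $y_i=T^ip$ and $W_n=V_{w^n}(p)$, and set

$$I_n=\max\{0,L+r_0-S_n\},\qquad I_n'=\max\{0,I_n-1\}.$$

Fix $n\ge1$. Conditioning on the first toss shows that the law of $S_n$ is the equal mixture of the laws of $S_{n-1}$ and $1+S_n$. So the law of $I_n$ is the equal mixture of the laws of $I_{n-1}$ and $I_n'$. By (2.2),

$$\mathbb E\,d(y_{I_n'},z_n)=2W_n-\mathbb E\,d(y_{I_{n-1}},z_n)\le2W_n-W_{n-1}.$$

On the event $I_n\ge1$ we have $y_{I_n}=Ty_{I_n'}$. Thus (2.1), (1.1) and (H2) give

$$W_n+d(z_n,Tz_n)\le\mathbb E\,d(y_{I_n},Tz_n)\le\mathbb E\,d(y_{I_n'},z_n)+\Delta\,\mathbb P(I_n=0).$$

Since $S_n\le S_L$, the two estimates imply

$$d(z_n,Tz_n)\le W_n-W_{n-1}+\Delta\,\mathbb P(S_L\ge L+r_0).$$

Sum over $n$, using $W_0=0$ and $W_L=V_{v^0}(p)$. □

**Theorem 3.3.** *Assume (H0)–(H2). Let either $R=\Delta$, or $R\ge d(x_0,x^*)$ for some $x^*\in\operatorname{Fix}T$. The method (3.1)–(3.2) uses at most $410\,L\,2^{K/2}$ evaluations of $T$, and*

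$$d(\hat x,T\hat x)\le\frac{R+3e^{-L}\Delta}{2^KL}.\tag{3.4}$$

*The randomized version satisfies the same bound on the cost, and satisfies (3.4) in expectation.*

*Proof.* All points generated by the method lie in $C_0$.

*Step 1: the clipping probabilities.* Let $n,r\ge1$ be integers. If $S_n\ge n+r$, the first $2n+r$ tosses contain at most $n$ heads. If $S_n\le n-r$, which requires $r\le n$, the first $2n-r$ tosses contain at least $n$ heads. Hoeffding's inequality [11] bounds the probability of a one-sided deviation $s$ from the mean in $m$ tosses by $e^{-2s^2/m}$. Hence

$$\mathbb P(|S_n-n|\ge r)\le2\exp\Big(-\frac{r^2}{4n+2r}\Big).$$

Put $\eta_k=\mathbb P(|S_{n_k}-n_k|\ge r_k)$ and $j=K-k+1$. The fraction in the exponent increases with $r$, and $r_k\ge6j2^{k/2}L$. Therefore

$$\frac{r_k^2}{4n_k+2r_k}\ge\frac{36j^2L}{4+12j}\ge2jL.$$

With $q=2e^{-2L}<1/3$, this yields

$$2^{K-k}\eta_k\le q^{K-k+1}.\tag{3.5}$$

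*Step 2: comparing consecutive windows.* Let $k<K$, and let $S,S'$ be independent copies of $S_{n_k}$. Then $S+S'$ has the law of $S_{n_{k+1}}$, and

$$(n_k+r_k-S)+(n_k+r_k-S')=(n_{k+1}+r_{k+1}-S-S')+s,$$

where $s=2r_k-r_{k+1}$ is a nonnegative integer. Outside an event of probability at most $2\eta_k+\eta_{k+1}$, none of the three expressions in parentheses is changed by its clipping.

For $x\in C_0$, this couples $\mu_x^{v^k*v^k}$ with $(T^s)_\#\mu_x^{v^{k+1}}$. By Lemma 2.2(iii) and (i),

$$V_{v^k*v^k}(x)\le V_{v^{k+1}}(x)+\Delta(2\eta_k+\eta_{k+1}).\tag{3.6}$$

*Step 3: the recursion.* Let $E_k=V_{v^k}(p_k)$. By Proposition 3.1, both branches of (3.1) give $E_k\le\frac12V_{v^k*v^k}(p_{k+1})$. With (3.6),

$$2E_k\le E_{k+1}+\Delta(2\eta_k+\eta_{k+1}).\tag{3.7}$$

We also have $E_K\le R$. This is clear if $R=\Delta$. Otherwise, take $z=x^*$ in (2.2) and use $d(T^ix_0,x^*)\le d(x_0,x^*)$. Iterating (3.7) and applying (3.5),

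$$2^KE_0\le R+2\Delta\sum_{k=0}^K2^{K-k}\eta_k\le R+\frac{2q}{1-q}\Delta\le R+3q\Delta.$$

Lemma 3.2 and (3.5) now give

$$2^KL\,d(\hat x,T\hat x)\le2^KE_0+L\,2^K\eta_0\,\Delta\le R+2(3+L)e^{-2L}\Delta.$$

Since $2(3+L)e^{-L}\le8/e<3$, we obtain (3.4).

For the randomized version, put $E_k=\mathbb E\,V_{v^k}(p_k)$. Conditionally on $p_{k+1}$, inequality (3.3) bounds the average over the two choices, so (3.7) still holds. Lemma 3.2 bounds the average over the final draw.

*Step 4: the cost.* Stage $k$ needs only the points $T^ip_{k+1}$ with $i\le4r_k$. The last stage uses $L+r_0$ evaluations for the orbit and $L$ for the residuals. The total is at most

$$5\sum_{k=0}^Kr_k\le35L\,2^{K/2}\sum_{j\ge1}j\,2^{-(j-1)/2}=\frac{35L\,2^{K/2}}{(1-2^{-1/2})^2}\le410L\,2^{K/2}.\qquad\square$$

**Corollary 3.4.** *There is an absolute constant $c$ such that, under (H0)–(H2), the following residuals are attainable with at most $N$ evaluations of $T$.*

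(i) *For every $N\ge1$, $\ d(\hat x,T\hat x)\le c\,\Delta/N^2$.*

(ii) *Suppose that $d(x_0,x^*)\le R$ for some $x^*\in\operatorname{Fix}T$, where $0<R\le\Delta$, and put $\Lambda=\ln(e\Delta/R)$. For every $N\ge820\Lambda$,*

$$d(\hat x,T\hat x)\le c\,\frac{R\Lambda}{N^2}.$$

*Proof.* If $N\ge410L$, take the largest $K$ with $410L2^{K/2}\le N$. Then (3.4) is at most

$$2\cdot410^2\,\frac{L(R+3e^{-L}\Delta)}{N^2}.$$

For (i), choose $L=1$ and $R=\Delta$, and return $x_0$ if $N<410$. For (ii), choose $L=\lceil\Lambda\rceil\le2\Lambda$, so that $e^{-L}\Delta\le R/e$. □

**Remark 3.5.** Part (i) requires neither a fixed point nor knowledge of $\Delta$. Part (ii) uses the ratio of the bounds $\Delta$ and $R$ to choose $L$. The proofs use no topology, so they apply unchanged in any normed space, with the duality pairing in place of the inner product.

## 4. A Matching Lower Bound

We consider problems with $C=H$ and $x_0=0$. A *deterministic black-box method* evaluates $T$, $h$, $\nabla h$ and $\nabla h^*$ at adaptively chosen points and then returns a point $\hat x$. It makes at most $N$ evaluations of $T$. The number of other evaluations is bounded by an arbitrary finite number, independent of the dimension. No span condition is imposed.

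Throughout this section and the next, $\psi(s)=e^s-1-s$.

**Theorem 4.1.** *Let $0<R\le\Delta$ and $\Lambda=\ln(e\Delta/R)$, and fix either orientation. For every deterministic black-box method there is a finite-dimensional instance satisfying (H0)–(H2), with a fixed point $x^*$ such that $d(x_0,x^*)\le R$, on which*

$$d(\hat x,T\hat x)\ge\frac R3\,\min\Big\{\frac{\Lambda}{(N+1)^2},\ \frac1{N+1}\Big\}.$$

*Proof.* We begin with the primal orientation.

*The instances.* Set $n=N+1$, $\eta=1/(e^\Lambda-1)$ and $a=R/(n\Lambda)$. Write $\bar s$ for the projection of $s\in\mathbb R$ onto $[0,1]$, and define $\phi$ by

$$\phi(0)=\phi'(0)=0,\qquad\phi''(s)=(\bar s+\eta)^{-2}.$$

From $D_\phi(s,t)=\int_t^s(s-r)\phi''(r)\,dr$ we get

$$D_\phi(s,t)\ge D_\phi(\bar s,\bar t)=\psi\Big(\ln\frac{\bar s+\eta}{\bar t+\eta}\Big).\tag{4.1}$$

For orthonormal vectors $u_1,\dots,u_n$, let

$$h(x)=a\sum_{i=1}^n\phi(\langle u_i,x\rangle)+\frac12\Big\|x-\sum_{i=1}^n\langle u_i,x\rangle u_i\Big\|^2,\qquad Tx=u_1+\sum_{i=1}^{n-1}\langle u_i,x\rangle u_{i+1}.$$

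Then

$$D_h(Tx,Ty)=a\sum_{i<n}D_\phi(\langle u_i,x\rangle,\langle u_i,y\rangle)\le D_h(x,y).$$

The point $x^*=\sum_iu_i$ is fixed, and $D_h(0,x^*)=an\psi(-\Lambda)\le R$.

The box $C_0=\{\sum_is_iu_i:0\le s_i\le1\}$ is convex, contains $0$ and is stable under $T$. Its Bregman diameter is

$$an\psi(\Lambda)=R\psi(\Lambda)/\Lambda\le Re^{\Lambda-1}=\Delta.$$

The inequality holds because $\Lambda e^{\Lambda-1}-\psi(\Lambda)$ is convex on $[1,\infty)$, with value and derivative both equal to $3-e>0$ at $\Lambda=1$.

*Hiding the last direction.* Work in a sufficiently large dimension. At the $j$-th evaluation of $T$, choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to all points queried so far, including the current one. When the method stops, choose the remaining vectors in the same way, orthogonal also to $\hat x$.

Each query is orthogonal to every vector chosen after it was made. So the $j$-th answer for $T$ depends only on $u_1,\dots,u_j$. Because $\phi(0)=\phi'(0)=0$, the answers for $h$, $\nabla h$ and $\nabla h^*$ also depend only on vectors already chosen. All answers are therefore consistent with the final instance. Since $n>N$, we have $\langle u_n,\hat x\rangle=0$.

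*The residual.* Put $s_0=1$ and $s_i=\langle u_i,\hat x\rangle$. The $n$ numbers $\ln\frac{\bar s_i+\eta}{\bar s_{i-1}+\eta}$ sum to $-\Lambda$. By (4.1) and convexity of $\psi$,

$$D_h(\hat x,T\hat x)\ge a\sum_{i=1}^nD_\phi(s_i,s_{i-1})\ge\frac R\Lambda\,\psi(-\Lambda/n).$$

It remains to use $\psi(-s)\ge\frac13\min\{s^2,s\}$ for $s\ge0$. For $s\le1$ this follows from $\psi(-s)\ge s^2/2-s^3/6$, and for $s\ge1$ it follows by convexity.

*The mirror orientation.* Given a method for this orientation, run it on the kernel $h^*$ and the operator $\nabla h\circ T\circ\nabla h^*$, and apply $\nabla h^*$ to its output. Its oracles can be simulated from those of $(h,T)$ with the same number of evaluations of $T$. We have $\nabla h(0)=0$ and

$$D_{h^*}(\nabla h(z),\nabla h(x))=D_h(x,z).$$

Thus $\nabla h$ carries primal distances and means for $h$ to mirror distances and means for $h^*$, and the primal bound applies. □

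Both parts of Corollary 3.4 are therefore optimal up to an absolute constant in this model. Taking $\Lambda\ge N+1$ shows that a guarantee depending only on $R$ cannot have an order better than $R/N$.

**Remark 4.2** (quasi-nonexpansiveness is not enough). Take $h=\frac12\|\cdot\|^2$, $n=N+1$ and $a=\sqrt{2R/n}$. Let $Tx$ be the projection of $x$ onto $\{z:\langle u_i,z\rangle\ge a\}$, where $i$ is the least index minimizing $\langle u_i,x\rangle$. This is the classical construction for nonsmooth problems [15].

The operator satisfies (1.1) whenever one of the two points is fixed. It preserves the box $\{\sum_is_iu_i:0\le s_i\le a\}$, of Bregman diameter $R$. The same choice of directions forces $\langle u_n,\hat x\rangle=0$, and hence $D_h(\hat x,T\hat x)\ge R/(N+1)$.

## 5. Legendre Kernels and Error Bounds

The mirror orientation gives bounds in terms of $D_h(x^*,x_0)$, the quantity used in [7]. For many standard kernels, (H1) and (H2) then hold automatically.

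**Corollary 5.1.** *Let $h$ be a Legendre function on $\mathbb R^n$ with $\operatorname{dom}h^*$ open. Let $C$ be the intersection of a closed convex set with $\operatorname{int}\operatorname{dom}h$. Suppose that $T:C\to C$ satisfies (1.1) and has a fixed point $x^*\ne x_0$. Then the mirror ball (2.3) has finite diameter $\Delta$. With $\Lambda=\ln\big(e\Delta/D_h(x^*,x_0)\big)$ and $N\ge820\Lambda$, the mirror method attains*

$$D_h(T\hat x,\hat x)\le c\,\frac{\Lambda\,D_h(x^*,x_0)}{N^2}.$$

*Proof.* The mean $b(\mu)$ is the Bregman projection of $\nabla h^*(\mathbb E_{x\sim\mu}\nabla h(x))$ onto the closed convex set. This projection exists and lies in $\operatorname{int}\operatorname{dom}h$ [3].

The ball (2.3) is contained in the image under $\nabla h^*$ of

$$\{p:\ h^*(p)-\langle p,x^*\rangle+h(x^*)\le D_h(x^*,x_0)\}.$$

This set is compact because $x^*\in\operatorname{int}\operatorname{dom}h$, and it lies in the open set $\operatorname{dom}h^*$. Its image is a compact subset of $\operatorname{int}\operatorname{dom}h$, on which $D_h$ is bounded. Apply Corollary 3.4(ii). □

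**Example 5.2** (entropy). Let $h(x)=\sum_i(x_i\ln x_i-x_i)$ and $C=\mathbb R^n_{++}$. Mirror means are coordinatewise geometric means. With $R=D_h(x^*,x_0)$ and $a=\min_ix_i^*$, we claim that

$$\Delta\le(16+8R/a)R.\tag{5.1}$$

For $x$ in the ball, write $x_i=x_i^*e^{s_i}$, so that $\sum_ix_i^*\psi(s_i)\le R$. The numbers $|s|$ and $|e^s-1|$ differ by $\psi(s)$, and the smaller is at most $\sqrt{2\psi(s)}$. Both are thus at most $\beta(s)=\sqrt{2\psi(s)}+\psi(s)$, and $\beta(s_i)^2\le(4+2R/a)\psi(s_i)$. For a second point $y_i=x_i^*e^{t_i}$ of the ball,

$$D_h(x,y)+D_h(y,x)=\sum_ix_i^*(e^{s_i}-e^{t_i})(s_i-t_i)\le2\sum_ix_i^*\big(\beta(s_i)^2+\beta(t_i)^2\big),$$

which proves (5.1). The rate in Corollary 5.1 is therefore $O\big(R\ln(2+R/a)/N^2\big)$.

Operators satisfying (1.1) include $x\mapsto\min\{Px+f,g\}$, where $f,g\in\mathbb R^n_{++}$ and $P$ is nonnegative with column sums at most one. The affine part satisfies (1.1) by the log-sum inequality, and coordinatewise truncation does so as in (4.1).

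**Example 5.3** (Riccati operators). For $h=-\ln\det$ on positive definite matrices, $D_h$ is twice the relative entropy of centered Gaussian laws. By data processing, $X\mapsto AXA^\top+Q$ and $X\mapsto X+G$ satisfy (1.1) when $Q\succ0$ and $G\succeq0$. Since $D_h(X^{-1},Y^{-1})=D_h(Y,X)$, so does

$$T(X)=A(X^{-1}+G)^{-1}A^\top+Q.$$

Corollary 5.1 applies whenever this operator has a fixed point.

Under an error bound, restarting gives a square-root dependence on the condition number.

**Corollary 5.4.** *Assume (H0)–(H2). Let $x^*\in C_0$ be a fixed point such that $d(x,x^*)\le\kappa\,d(x,Tx)$ for all $x\in C_0$. Let $0<\varepsilon<d(x_0,x^*)$ and $L=\lceil\ln(3\Delta/\varepsilon)\rceil$. Then a point with $d(x,x^*)\le\varepsilon$ can be found with at most*

$$410\max\{L,\sqrt{8\kappa L}\}\,\big\lceil\log_2(d(x_0,x^*)/\varepsilon)\big\rceil$$

*evaluations of $T$.*

*Proof.* Take the least $K\ge0$ with $2^KL\ge4\kappa$. One run costs at most $410\max\{L,\sqrt{8\kappa L}\}$ evaluations. By (3.4), a run started at $x\in C_0$ ends at a point $\hat x\in C_0$ with

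$$d(\hat x,x^*)\le\tfrac14\big(d(x,x^*)+\varepsilon\big)\le\tfrac12\max\{d(x,x^*),\varepsilon\}.$$

Restart from $\hat x$ the stated number of times. □

## 6. Comparison with the Euclidean Case

For $h=\frac12\|\cdot\|^2$, the ball (2.3) has $\Delta\le4d(x_0,x^*)$. Corollary 3.4 then gives $\|\hat x-T\hat x\|=O(\|x_0-x^*\|/N)$. This is the order of Halpern's iteration, whose constant [13] is much smaller than ours.

The halving inequality is sharp already in this setting. If $T$ is a linear isometry and $v(T)=\sum_iv_iT^i$, then $V_v(x)=\frac12(\|x\|^2-\|v(T)x\|^2)$, and (3.3) is an equality.

Halpern's guarantee, in contrast, does not survive a change of kernel. Let $T$ be the cyclic shift on the unit simplex of $\mathbb R^{N+2}$, let $x_0=e_1$, and take

$$h(x)=\sum_i\sqrt{x_i^2+\eta^2},\qquad\eta=\frac1{N+1}.$$

Then $T$ preserves $D_h$. The coordinates of $\nabla h$ lie in $[0,1]$ on the simplex, so $\Delta\le2$. The iteration

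$$x_{k+1}=\frac1{k+2}\,x_0+\frac{k+1}{k+2}\,Tx_k$$

produces $x_k=(e_1+\dots+e_{k+1})/(k+1)$. For $k\le N$, the first coordinate of $x_k$ is at least $\eta$, while that of $Tx_k$ is zero. Hence

$$D_h(x_k,Tx_k)\ge\frac{\sqrt2-1}{N+1}\qquad\text{for all }k\le N.$$

## 7. Discussion: The Ball-Picard Method in the General Nonexpansive Case

We return to the question in Section 7 of [7]. Let $B_t^h(x)=\{z\in C:D_h(z,x)\le t\}$, and let $\Pi_B^h(y)$ be the minimizer of $D_h(\cdot,y)$ over $B$. For radii $t_k>0$, the Bregman Ball-Picard iteration is

$$x_{k+1}=\Pi^h_{B^h_{t_k}(x_k)}(Tx_{k+1}).\tag{7.1}$$

A solution exists when $H$ is finite-dimensional, $h$ is Legendre and $C$ is closed. Indeed, $y_j\to y$ implies $D_h(Ty_j,Ty)\to0$ by (1.1), and then $Ty_j\to Ty$ by strict convexity. So $T$ is continuous, and Brouwer's theorem applies on the compact ball as in [7, Proposition 3.1].

**Proposition 7.1.** *Assume (H0), with $h$ strictly convex on $C$ and $\operatorname{Fix}T\ne\emptyset$. Let $x_{k+1}$ be any solution of (7.1). Either $x_{k+1}\in\operatorname{Fix}T$, or the ball contains no fixed point, $D_h(x_{k+1},x_k)=t_k$, and*

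$$D_h(x^*,x_{k+1})\le D_h(x^*,x_k)-t_k\qquad\text{for all }x^*\in\operatorname{Fix}T.\tag{7.2}$$

*In particular, if $N\ge1$ and $\sum_{k<N}t_k\ge D_h(x^*,x_0)$ for some fixed point $x^*$, then one of $x_1,\dots,x_N$ is a fixed point.*

*Proof.* Write $z=x_{k+1}$, suppose that $Tz\ne z$, and put $g=\nabla h(Tz)-\nabla h(z)$. Optimality of the projection gives $\langle g,y-z\rangle\le0$ for every $y$ in the ball. For $x^*\in\operatorname{Fix}T$, expanding the Bregman distances and using (1.1) gives

$$\langle g,x^*-z\rangle=D_h(x^*,z)-D_h(x^*,Tz)+D_h(z,Tz)\ge D_h(z,Tz)>0.$$

Hence no point $z+s(x^*-z)$ with $0<s\le1$ lies in the ball. In particular, $x^*$ does not.

The function $f(s)=D_h(z+s(x^*-z),x_k)$ therefore satisfies $f(s)>t_k\ge f(0)$ on $(0,1]$. Being differentiable at $0$, it has $f(0)=t_k$ and

$$0\le f'(0)=\langle\nabla h(z)-\nabla h(x_k),x^*-z\rangle=D_h(x^*,x_k)-D_h(x^*,z)-t_k.$$

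This is (7.2). If none of $x_1,\dots,x_N$ were fixed, summing (7.2) would give $D_h(x^*,x_N)\le0$. Then $x_N=x^*$, a contradiction. □

## 8. Conclusion

On invariant sets of finite Bregman diameter, Bregman-nonexpansive operators admit the Euclidean rate $1/N^2$ for every convex differentiable kernel (Corollary 3.4). Measured from the initial distance, the worst-case cost of leaving Euclidean geometry is the factor $\Lambda=\ln(e\Delta/R)$ once $N\ge820\Lambda$, and deterministic black-box methods cannot avoid it (Theorem 4.1). The Ball-Picard theorem also extends to this class (Proposition 7.1).

We have not optimized the constants. Each orientation controls one of $D_h(x,Tx)$ and $D_h(Tx,x)$, and we do not know whether their sum admits the same rate. It also remains open whether randomization, or complete knowledge of $h$, can remove the logarithm.

## References

[1] J.-B. Baillon. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, 280:1511–1514, 1975.

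[2] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

[3] H. H. Bauschke and J. M. Borwein. Legendre functions and the method of random Bregman projections. *Journal of Convex Analysis*, 4:27–67, 1997.

[4] H. H. Bauschke, J. M. Borwein, and P. L. Combettes. Bregman monotone optimization algorithms. *SIAM Journal on Control and Optimization*, 42:596–636, 2003.

[5] M. Bravo, R. Cominetti, and J. Lee. Minimax-optimal Halpern iterations for Lipschitz maps. *ArXiv preprint arXiv:2601.15996*, 2026.

[6] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 194:41–83, 2022.

[7] A. El Amri and A. Moudafi. The Bregman Ball-Picard method: a Bregman-distance extension of the Ball-Picard method for monotone inclusions. *Fixed Point Methods and Optimization*, 3(3):174–180, 2026.

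[8] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal ("broximal") point method: a new algorithm, convergence theory, and applications. *ArXiv preprint arXiv:2502.02002*, 2025.

[9] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

[10] F. Hanzely, P. Richtárik, and L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Computational Optimization and Applications*, 79:405–440, 2021.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11:457–490, 1983.

[13] F. Lieder. On the convergence rate of the Halpern-iteration. *Optimization Letters*, 15:405–418, 2021.

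[14] A. Moudafi. The Ball-Picard method: a new algorithm for fixed-point problems. Preprint, HAL hal-05513714, 2026.

[15] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[16] J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[17] S. Reich and S. Sabach. Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces. *Nonlinear Analysis*, 73:122–135, 2010.

[18] S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27:640–660, 2017.
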